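# Rescaling the Metric Can Make Proximal LBFGS Exponentially Slower than Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** A proximal quasi-Newton method can enforce descent either by shortening its step or by scaling up its Hessian approximation and solving the subproblem again. The distributed proximal LBFGS method of Lee, Lim, and Wright offers both options, with complexity bounds of the same order. We show that the two can be exponentially far apart. For every memory size $m\ge2$ and every large condition number $\kappa$, we construct a strongly convex problem in three variables on which rescaling needs $(\kappa/C)^m\log(1/\epsilon)/\log^6\kappa$ iterations to reach a small accuracy $\epsilon$. Line search needs $O(m^4\kappa^2\log(1/\epsilon))$ iterations on the same problem. The exponent $m$ is within one of the worst possible, and the slowdown disappears if each subproblem is solved by a single proximal-gradient step. With unlimited memory, rescaling can converge to a point that is not optimal.

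## 1 Introduction

We consider the regularized problem
$$
\min_{x\in\mathbb R^N}\ F(x):=f(x)+\Psi(x),\tag{1}
$$
where $f$ is smooth and $\Psi$ is convex. Both the primal and the dual of regularized empirical risk minimization (ERM) have this form. The DPLBFGS method of Lee, Lim, and Wright (2019) solves (1) on several machines. It builds a limited-memory BFGS (LBFGS) approximation $H$ of the Hessian of $f$, and finds a step by minimizing
$$
Q_H(p;x):=\Delta(p;x)+\tfrac12p^\top Hp,\qquad \Delta(p;x):=\nabla f(x)^\top p+\Psi(x+p)-\Psi(x).
$$

The method has two variants, which differ when the step fails to decrease $F$ enough. The line-search variant (LS) shortens the step. The trust-region-like variant (TR) multiplies $H$ by a constant and solves the subproblem again. When $\Psi=0$, they try the same points.

The existing evidence suggests that the choice matters little. If $c_2I\preceq H\preceq c_1I$ and $f$ has condition number $\kappa$, the analysis of Lee, Lim, and Wright gives $O(\kappa(c_1/c_2)\log(1/\epsilon))$ iterations for both variants. They also observed no significant difference in experiments. However, the known estimates of $c_1/c_2$ are exponential in the memory size, and one might suspect that this is only a weakness of the analysis.

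We ask whether the two variants really have the same worst case, and show that they do not. A nearly singular $H$ tends to produce long steps in a direction where it underestimates the curvature. LS takes a shortened step in that direction, so the next secant pair corrects $H$. Under TR, the regularizer can turn the step as $H$ is scaled up. The bad direction then shows up in the rejected trials, which never enter the memory. We prove that this can go on forever.

### 1.1 Contributions

- We prove that the worst-case complexity of TR with memory $m$ lies between $(\kappa/C)^m/\log^6\kappa$ and $Cm^2\kappa^{m+1}$, times $\log(1/\epsilon)$. The lower bound holds in dimension three, from an empty memory, for every backtracking factor, and with both $f$ and $\Psi$ strongly convex.
- On the same problems, LS has complexity polynomial in $m$ and $\kappa$. The same is true of TR with one inner iteration per subproblem, so more accurate subproblem solutions can be exponentially worse.
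- With the full BFGS matrix, TR can converge to a nonoptimal point of a strongly convex problem, although LS converges linearly on all such problems.

### 1.2 Organization

Section 2 recalls the algorithm and Section 3 states the results. Section 4 constructs the hard problems. Related works are discussed in Section 5, and Section 6 concludes. All proofs are in Appendix A.

### 1.3 Notation and Assumptions

We write $\|\cdot\|$ for the 2-norm and set $\|p\|_H^2:=p^\top Hp$. The minimum values of $F$ and of a subproblem are $F^*$ and $Q^*$. With $D_f(z,x):=f(z)-f(x)-\nabla f(x)^\top(z-x)$, we have
$$
F(x+p)-F(x)=Q_H(p;x)+D_f(x+p,x)-\tfrac12\|p\|_H^2.\tag{2}
$$
The following is assumed throughout.

**Assumption 1.** The function $f$ is $\mu$-strongly convex, $\nabla f$ is $L$-Lipschitz continuous, and $\kappa:=L/\mu$. The function $\Psi$ is convex, proper, and closed.

## 2 Algorithm

### 2.1 The Hessian Approximation

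Let $s_t:=x^{t+1}-x^t$ and $y_t:=\nabla f(x^{t+1})-\nabla f(x^t)$. The BFGS update with a pair $(s,y)$ is
$$
H\ \mapsto\ H-\frac{Hss^\top H}{s^\top Hs}+\frac{yy^\top}{s^\top y}.
$$
We take $H_0=\gamma_0I$ with $\gamma_0\in[\mu,L]$. For $t\ge1$, let $\gamma_t:=\|y_{t-1}\|^2/s_{t-1}^\top y_{t-1}$. The matrix $H_t$ is obtained by updating $\gamma_tI$ with the last $\min\{t,m\}$ pairs, oldest first. By $m=\infty$ we mean ordinary BFGS started from $H_0$.

DPLBFGS discards pairs with $s^\top y<\delta\|s\|^2$. We take $\delta\le\mu$, so no pair is discarded.

**Lemma 1.** *If $1\le m<\infty$, then $\dfrac{\mu}{(m+1)\kappa^{m-1}}I\preceq H_t\preceq(m+1)LI$ for all $t$.*

### 2.2 Two Ways to Obtain Descent

Fix $\theta,\sigma_1\in(0,1)$.

- **LS** computes $p$ from $Q_{H_t}(\cdot;x^t)$. It moves to $x^t+\lambda p$ for the first $\lambda\in\{1,\theta,\theta^2,\dots\}$ such that $F(x^t+\lambda p)\le F(x^t)+\sigma_1\lambda\Delta(p;x^t)$.
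- **TR** computes $p$ from $Q_{H_t/a}(\cdot;x^t)$ for the *scales* $a=1,\theta,\theta^2,\dots$ in turn. It moves to $x^t+p$ as soon as
$$
F(x^t+p)-F(x^t)\le\sigma_1Q_{H_t/a}(p;x^t).\tag{3}
$$

Each iteration computes a gradient, which takes a round of communication. A lower bound on iterations is therefore also a lower bound on rounds.

### 2.3 The Subproblem Solver

DPLBFGS minimizes $Q=Q_{H_t/a}(\cdot;x^t)$ by SpaRSA (Wright et al., 2009), starting from a point with $Q(p^{(0)})\le0$. SpaRSA takes proximal-gradient steps with step size $1/\psi$. The parameter $\psi$ starts at $\gamma_t/a$ in the first step, and at a Rayleigh quotient of $H_t/a$ in later steps. It is increased geometrically until
$$
Q(p^{(i+1)})\le Q(p^{(i)})-\tfrac12\sigma_0\psi\|p^{(i+1)}-p^{(i)}\|^2,
$$
where $\sigma_0\in(0,1)$ is fixed.

We use one fact from Lee, Lim, and Wright (2019, Lemma 1 and its proof). Suppose that $\gamma_t/a$ and the eigenvalues of $H_t/a$ lie in a fixed compact subset of $(0,\infty)$. Then the accepted values of $\psi$ are uniformly bounded, and $Q(p^{(i)})-Q^*\le\eta_0^i|Q^*|$ for a uniform $\eta_0<1$.

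## 3 Iteration and Communication Complexity

Our main result is the following lower bound.

**Theorem 2.** *There is a constant $C$, depending only on $\theta$, for which the following holds. Let $\mu>0$, $\kappa\ge C$, and $2\le m<\infty$. There exist a problem (1) on $\mathbb R^3$ satisfying Assumption 1, with $\Psi$ finite and $(\mu/m^3)$-strongly convex, initial data $x^0,\gamma_0$, and a number $\chi\in(0,1/2)$ with*
$$
\chi\le(C/\kappa)^m\log^6\kappa,
$$
*such that TR with exact subproblem solutions satisfies*
$$
F(x^t)-F^*\ge(2^m\kappa)^{-C}(1-\chi)^{2t}\,\bigl(F(x^0)-F^*\bigr)\quad\text{for all }t.\tag{4}
$$
*For all large $t$, the ratio of consecutive objective errors equals $(1-\chi)^2$. Moreover, there is an $S_0$, depending on the problem, such that TR generates exactly the same iterates when each subproblem is solved by at least $S_0$ SpaRSA iterations.*

Thus a relative accuracy $\epsilon\le(2^m\kappa)^{-2C}$ requires at least $\log(1/\epsilon)/(8\chi)$ iterations. With unlimited memory, the method can fail altogether.

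**Theorem 3.** *Let $m=\infty$, $\mu>0$, and $\kappa\ge C$. There exist a problem (1) on $\mathbb R^3$ satisfying Assumption 1, with $\Psi$ finite, and initial data $x^0,\gamma_0$, such that the iterates of TR with exact subproblem solutions converge to a point that does not minimize $F$.*

For comparison, we record some upper bounds. They follow from Lemma 1 and the techniques of Lee and Wright (2019) and Byrd and Nocedal (1989).

**Theorem 4.** *In parts 1–3, let $1\le m<\infty$. The bounds count iterations to relative accuracy $\epsilon$, and their constants depend only on the algorithm parameters.*

1. *If the subproblem solutions satisfy $Q(p)\le Q^*/2$, then TR needs $O(m^2\kappa^{m+1}\log(1/\epsilon))$ iterations.*
2. *If the subproblem solutions satisfy $Q(p)\le Q^*/2$, and $\Psi$ is $\nu$-strongly convex with $0<\nu\le L$, then LS needs $O(m\kappa(L/\nu)\log(1/\epsilon))$ iterations.*
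3. *With one SpaRSA iteration from $p^{(0)}=0$ per subproblem, TR needs $O(m\kappa^2\log(1/\epsilon))$ iterations.*
4. *If $m=\infty$, then LS with exact subproblem solutions converges R-linearly in objective value.*

On the problem of Theorem 2, the coefficient of $\log(1/\epsilon)$ in the iteration count is therefore as follows.

| Method | Coefficient |
|---|---|
| TR, accurate subproblem solutions | $\Omega\bigl((\kappa/C)^m/\log^6\kappa\bigr)$ and $O(m^2\kappa^{m+1})$ |
| TR, one SpaRSA iteration | $O(m\kappa^2)$ |
| LS, accurate subproblem solutions | $O(m^4\kappa^2)$ |

## 4 Hard Instances of the Primal and the Dual Problem

We first prescribe the iterates and gradients, and then fit $f$ and $\Psi$ to them. One construction covers all $2\le m\le\infty$.

Let $\rho$ be a power of $\theta$ that is below a sufficiently small absolute constant and satisfies $(1+2\rho)\theta<1$. Put $\omega:=\rho^5$, and let $T$ be a large parameter. The problem will have $\mu=1/4$ and $\kappa=128T^2+1$. Other values of $\mu$ follow by scaling $F$ and $\gamma_0$.

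Positive constants $c,C$ and the constants in $O(\cdot)$ depend only on $\theta$ and $\rho$. A term $o(1)$ tends to zero as $T\to\infty$, uniformly in $m$, the iteration, and the scale. Every claim about the construction is for all sufficiently large $T$.

### 4.1 The Secant Pairs

Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$, and write $x=(x_{\rm ax},x_{\rm tr})$ for the axial and transverse parts. Let $\zeta:=e^{\mathrm i\pi/3}$, and let $U$ be the rotation $Ux:=(x_{\rm ax},\zeta x_{\rm tr})$. Define
$$
d_t:=(1,\zeta^t),\qquad n_t:=\Bigl(1,\tfrac{2\mathrm i}{\sqrt3}\zeta^t\Bigr),\qquad \bar q_t:=n_{t+2}+\omega n_{t+1},\qquad q_t:=\tfrac12d_t+T\bar q_t .
$$
With congruences taken modulo 6,
$$
n_t^\top d_{t+k}=1,2,2,1,0,0\quad\text{for }k\equiv0,1,2,3,4,5.\tag{5}
$$
In particular, $\bar q_t^\top d_t=0$, $q_t^\top d_t=1$, and $\bar q_l^\top d_k\ge0$ for all $l,k$.

The secant pairs will be $(s_t,y_t)=h_t(d_t,q_t)$ with $h_t>0$. Then $\gamma_t=\|q_0\|^2$ for $t\ge1$, and we give $\gamma_0$ the same value. The matrices do not depend on the lengths $h_t$. They are $H_t=T^2U^tA_{\min\{t,m\}}U^{-t}$, where $A_0:=\gamma_0I/T^2$ and
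$$
A_{k+1}:=\mathcal G(A_k),\qquad \mathcal G(A):=U^{-1}\Bigl(A-\frac{Ad_0d_0^\top A}{d_0^\top Ad_0}+\frac{q_0q_0^\top}{T^2}\Bigr)U .
$$

**Lemma 5.**

1. *For all $k\ge0$, we have $\|A_k\|\le10$, $d_0^\top A_kd_0\ge\frac12$, and $d_1^\top A_kd_0\ge\frac12$.*
2. *There is a limit $A_\infty$, and $\|A_k-A_\infty\|\le C\omega^k$. For $1\le k\le\infty$, two eigenvalues of $A_k$ are at least $c$. The third is at most $(C_1/T^2)^k$, for a constant $C_1\ge1$.*
3. *Let $A$ be $A_m$ with its smallest eigenvalue replaced by zero. Then $u:=Ad_0$ equals $Bn_0+\omega n_1+o(1)$ for some $B\in[1,3]$. The kernel of $A$ is spanned by a vector $v=d_{-1}+o(1)$ with $v_{\rm tr}=\zeta^{-1}e^{\mathrm i\phi}$ and $0<\phi=o(1)$.*

Set $\tilde v:=(0,v_{\rm tr})$ and $w:=(0,-\mathrm iv_{\rm tr})$, so that $u^\top v=w^\top v=0$ and $\tilde v^\top v=1$. A subscript $t$ on $u,v,\tilde v,w$ denotes rotation by $U^t$. Let $\bar H_t:=T^2U^tAU^{-t}$.

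### 4.2 The Iterates and the Smooth Term

The accepted scales will be
$$
\alpha_t:=1\quad(t\le t_1),\qquad \alpha_t:=\max\{\rho^{t-t_1},\alpha_*\}\quad(t>t_1),\qquad t_1:=t_0+\lceil\log T\rceil .
$$
The parameters depend on the memory.

- If $m<\infty$, set $t_0:=m$, $\nu:=1/(4m^3)$, and $\Gamma_t:=(m\log T)^3$. Let $\alpha_*$ be the smallest power of $\rho$ that is at least $T(m\log T)^3(C_1/T^2)^m$. Note that $\alpha_*=o(1)$.
- If $m=\infty$, set $\alpha_*:=0$, $\nu:=0$, and $\Gamma_t:=\log^3(T/\alpha_t)$. Choose $t_0\ge1$ so that $T\|A_t-A_\infty\|\le\rho^t/\log^3(T\rho^{-t})$ for all $t\ge t_0$.

In both cases $\Gamma_t$ is nondecreasing, and
$$
\Gamma_t\ge\log^3T,\qquad \nu\le\min\{1,T/\Gamma_t\},\qquad \|H_t-\bar H_t\|\le\alpha_tT/\Gamma_t\quad(t\ge t_0).\tag{6}
$$
Define slopes $\beta_t$ and lengths $h_t$ by $\beta_0:=T^2$ and
$$
\beta_{t+1}:=(1-\chi_t)\beta_t,\qquad h_t:=\frac{\alpha_t\beta_t}{T^2},\qquad
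\chi_t:=\begin{cases}1-\rho^2,&t<t_1,\\ \min\{\rho,\ \alpha_t\Gamma_t/T\},&t\ge t_1.\end{cases}
$$
The iterates and gradients are
$$
x^t:=-\sum_{k\ge t}h_kd_k,\qquad g_t:=-\sum_{k\ge t}h_kq_k .
$$
The index $\infty$ denotes limits, so $x^\infty=g_\infty=0$. For $i\le j\le\infty$, put $\Lambda_{ij}=\Lambda_{ji}:=\sum_{i\le k<j}h_k$.

**Lemma 6.** *The ratios $h_{t+1}/h_t$ are nondecreasing and lie in $[\rho^2,1)$. Moreover,*
$$
\chi_t\beta_t\ge Th_t\log^3T,\qquad \sum_{k\ge t_1}h_k\le Th_{t_1}=o(h_{t_0}),\tag{7}
$$
$$
x^{t+1}_{\rm tr}=e_t\zeta^{t-2}+e_t'\zeta^{t-1}\quad\text{with}\quad0\le e_t\le2\rho h_t,\quad\rho^4h_t\le e_t'\le h_t.\tag{8}
$$

**Lemma 7.** *There is an $f$ satisfying Assumption 1 with $\mu=\frac14$ and $L=32T^2+\frac14$, such that $f(0)=0$, $\nabla f(x^t)=g_t$ for $t\le\infty$, and $D_f(x^{t+1},x^t)=h_t^2/2$. It also satisfies*
$$
D_f(x^t+p,x^t)\ge\tfrac18Tp_{\rm ax}^2-CTh_t^2\quad\text{whenever }p_{\rm ax}\ge0.\tag{9}
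$$

### 4.3 The Regularizer

The main ingredient is the concave function
$$
\tau(x):=\min_{k\in\mathbb Z,\ 0\le\eta\le T^{-1/4}}u_k(\eta)^\top x,\qquad u_k(\eta):=u_k+\eta\tilde v_k+\frac{w_k}{\log(1/\eta)},
$$
where $u_k(0):=u_k$. The regularizer will reward large values of $\tau$. The terms with $\eta>0$ have no effect at the iterates. A trial at too large a scale makes $w_t^\top x$ negative, and these terms then impose a penalty. The subproblem reduces the penalty by moving far along $v_t$, which is almost free in the model but expensive for $f$.

**Lemma 8.** *We have $\tau_t:=\tau(x^{t+1})=u_t^\top x^{t+1}$ and $ch_t\le\tau_{t+1}-\tau_t\le Ch_t$. Moreover, $u_k(\eta)^\top v_t$ equals $\eta$ if $k\equiv t$, and is at least $\omega/2$ otherwise.*

Let $\varphi$ be the $C^1$ function on $[\tau_0,0]$ with $\varphi(0)=0$ and $\varphi'(\tau_j)=-\beta_j$, whose derivative is affine on each $[\tau_j,\tau_{j+1}]$. By (7) and Lemma 8, it is strongly convex with modulus $cT\log^3T$. Let $\varphi_j$ be its tangent line at $\tau_j$. For $t_0\le j\le\infty$, define
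$$
\Phi_j(x):=\varphi_j(\tau(x))-f(x^{j+1})-g_j^\top(x-x^{j+1})+\frac\nu2\|x-x^{j+1}\|^2+\frac{2Th_j}{\Gamma_j}\|x-x^{j+1}\|,
$$
where the last term is zero for $j=\infty$. Each $\Phi_j$ is $\nu$-strongly convex, and $\Phi_j\to\Phi_\infty$ locally uniformly. Hence $\Phi:=\max_{t_0\le j\le\infty}\Phi_j$ is finite and $\nu$-strongly convex.

It remains to steer the first $t_0$ steps. Set $\Psi_{t_0}:=\Phi$. For $j=t_0-1,\dots,0$, choose any $r_j'\in\partial\Psi_{j+1}(x^{j+1})$, put $r_j:=-H_js_j-g_j-r_j'$, and define
$$
\Psi_j(x):=\Psi_{j+1}(x)+\max\bigl\{0,\ r_j^\top(x-x^{j+1})+h_j\|x-x^{j+1}\|\bigr\}.\tag{10}
$$
The regularizer is $\Psi:=\Psi_0\ge\Phi$. The next two lemmas show that TR accepts the planned steps and rejects all earlier trials.

**Lemma 9.**

1. *For $t_0\le t\le\infty$, we have $\Psi=\Phi$ within distance $ch_{t_0}$ of $x^{t+1}$. Also $\Phi(x^{t+1})=\Phi_t(x^{t+1})$, so $F(x^{t+1})=\varphi(\tau_t)$.*
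2. *The subdifferential of $Q_{H_t/\alpha_t}(\cdot;x^t)$ at $s_t$ contains a ball centered at zero. Its radius is $h_t$ if $t<t_0$, and $Th_t/(2\Gamma_t)$ otherwise. In particular, $s_t$ is the minimizer, and it satisfies (3).*

**Lemma 10.** *Let $t>t_1$ and $\alpha_t/\theta\le a\le1$. Let $p$ minimize $Q_{H_t/a}(\cdot;x^t)$, with value $Q^*$. Then*
$$
|Q^*|\le Ca\beta_t^2/T^2\qquad\text{and}\qquad F(x^t+p)-F(x^t)>|Q^*| .
$$

### 4.4 Distribution over Machines

For $K$ machines, use the objective $\sum_{k=1}^KF(x_k)$ on $(\mathbb R^3)^K$ and start every block at $x^0$. The LBFGS matrix preserves the subspace of equal blocks and acts there as $H_t$. Every block therefore follows the three-dimensional run.

With the identity as data matrix, this is a primal ERM problem in the sense of Lee, Lim, and Wright, with local losses $f$ and local regularizers $\Psi$. It is also a dual problem in their sense, with $f$ as the conjugate regularizer and $\Psi(-\,\cdot)$ as the conjugate loss on each block.

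## 5 Related Works

The closest work is the framework of Lee and Wright (2019), on which the analysis of DPLBFGS rests. It covers backtracking, multiplying $H$ by a constant, and adding multiples of the identity to $H$. It proves upper bounds for all three, and its step size bound already exploits strong convexity of $\Psi$, as Theorem 4(2) does. Backtracking and rescaling are the composite forms of searching along a feasible direction and along the projection arc (Bertsekas, 1976). Salzo (2017) analyzes both kinds of search with variable metrics. We know of no earlier result that separates them for quasi-Newton matrices generated by the method itself.

Scheinberg and Tang (2016) add multiples of the identity, as do recent methods such as that of vom Dahl et al. (2026). Lee, Lim, and Wright prefer rescaling because a dominant identity term can make the method behave like a first-order one. For worst-case iteration counts, Theorem 2 reverses this preference. A shift of size $L$ always satisfies (3), so Lemma 1 and inequality (11) below give the shifted method a complexity of $O(m\kappa\log(1/\epsilon))$, provided that its first shift is $O(L)$.

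For smooth strongly convex problems, convergence of BFGS is due to Powell (1976), and that of LBFGS to Liu and Nocedal (1989). Eigenvalue estimates exponential in $m$, like Lemma 1, are standard; see for example Mannel (2024). They are upper estimates and do not show that any run is slow. Theorem 3 shows that Powell's theorem does not extend to proximal BFGS with rescaling.

The idea of prescribing symmetric iterates and then fitting an objective comes from the BFGS counterexamples of Dai (2002) and Mascarenhas (2004), whose objectives are nonconvex. The convex failures of Asl and Overton (2021) feed gradients of a nonsmooth function into the update. In our examples, every pair comes from a smooth strongly convex function. The conjugate formula used for Lemma 7 is the interpolation device of Taylor, Hendrickx, and Glineur (2017).

## 6 Conclusions

Two descent rules that try the same points on smooth problems can have exponentially different complexities once a regularizer is present. For the rescaling rule, the exponential dependence on memory in the existing bounds cannot be removed. If unit steps are wanted, for instance to keep iterates sparse, adding a multiple of the identity avoids the difficulty.

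Our regularizer is built for the purpose, and $f$ is only Lipschitz continuously differentiable. The results therefore do not conflict with the good behavior reported on standard ERM problems. We leave open whether the same slowdown can occur with the $\ell_1$ norm, and where the exact exponent lies between $m$ and $m+1$.

## Appendix A. Proofs

### A.1 The Upper Bounds

**Proof of Lemma 1.** Every pair satisfies $\mu\|s\|^2\le s^\top y$ and $\|y\|^2\le Ls^\top y$. Hence $\gamma_t\in[\mu,L]$, and each update increases the norm by at most $L$.

The inverse is updated by $W\mapsto V^\top WV+ss^\top/s^\top y$, where $V=I-ys^\top/s^\top y$ and $\|V\|\le\|s\|\|y\|/s^\top y\le\sqrt\kappa$. For the newest pair we also have $\|V\|^2/\gamma_t\le1/\mu$. Unrolling the recursion writes $H_t^{-1}$ as a sum of at most $m+1$ terms, each of norm at most $\kappa^{m-1}/\mu$. ∎

**Proof of Theorem 4.** Let $x^*$ minimize $F$. Evaluate $Q_H$ at $p=\lambda(x^*-x)$ with $\lambda=\mu/(\mu+\|H\|)$. Since $\Delta(p;x)\le F(x+p)-F(x)$, strong convexity gives
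$$
\min_pQ_H(p;x)\le-\frac{\mu}{\mu+\|H\|}\bigl(F(x)-F^*\bigr).\tag{11}
$$

1. By (2), the test (3) holds once $H_t/a\succeq LI$. By Lemma 1, the accepted matrix has norm at most $(m+1)^2\kappa^mL/\theta$. Now combine (3) and (11).

2. For $\lambda\in[0,1]$,
$$
F(x+\lambda p)\le F(x)+\lambda\Delta+\tfrac\lambda2\bigl(L\lambda-\nu(1-\lambda)\bigr)\|p\|^2 .
$$
The accepted step size is thus at least $\theta\nu/(L+\nu)$. Use $\Delta\le Q^*/2$, (11), and Lemma 1.

3. The step minimizes $Q_{\psi I}$, so $\Delta\le-\psi\|p\|^2$. The SpaRSA test holds once $\psi\ge\|H_t/a\|$, so $\mu/a\le\psi=O(mL/a)$. If $\psi\ge L/(1-\sigma_1)$, then $F(x+p)-F(x)\le\sigma_1\Delta\le\sigma_1Q(p)$. Hence the accepted scale has $1/a=O(\kappa)$. The SpaRSA test also gives
$$
Q(p)\le\min Q_{\psi I}+\frac{\|H_t/a\|}{\sigma_0\psi}|Q(p)| .
$$
Applying (11) to $\psi I$ yields $F(x)-F^*=O(m\kappa^2)|Q(p)|$, and (3) completes the argument.

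4. Byrd and Nocedal (1989, Theorem 2.1) prove the following for any BFGS sequence whose pairs satisfy the two inequalities in the proof of Lemma 1. There are $b,b'>0$ such that, for every $t$, at least half of the first $t$ indices $j$ satisfy $s_j^\top H_js_j\ge b\|s_j\|^2$ and $\|H_js_j\|\le b'\|s_j\|$. At these indices $-\Delta\ge p^\top H_jp\ge b\|p\|^2$, so the step size is bounded away from zero. Strong convexity of $f$ and $-\nabla f(x)-H_jp\in\partial\Psi(x+p)$ give $F(x)-F^*\le-\Delta+\|H_jp\|^2/(2\mu)$. Each such iteration therefore reduces the error by a fixed factor, and the others do not increase it. ∎

### A.2 The Construction

**Proof of Lemma 5.** The map $\mathcal G$ is smooth in $(A,1/T)$ wherever $d_0^\top Ad_0>0$. First set $1/T=0$, and write $\bar q:=n_1+\omega n_0$. Then
$$
A_0=\|\bar q\|^2I,\qquad A_1=\|\bar q\|^2\bigl(I-\tfrac12d_{-1}d_{-1}^\top\bigr)+\bar q\bar q^\top .
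$$
Every matrix in the range of $\mathcal G$ annihilates $d_{-1}$. If $Ad_{-1}=0$, then $A-Ad_0d_0^\top A/d_0^\top Ad_0$ annihilates both $d_{-1}$ and $d_0$, so it is a multiple of $n_1n_1^\top$. Thus $\mathcal G^2$ maps into the line
$$
\bar A(b):=\bar q\bar q^\top+b\,n_0n_0^\top .
$$
For $k\ge1$ we get $A_{k+1}=\bar A(b_{k+1})$, where $b_{k+1}=\min\{x^\top A_kx:n_1^\top x=1\}$. This gives $b_2=2+O(\omega)$, with an absolute constant, and $b_{k+1}=b_k/(b_k+\omega^2)$ for $k\ge2$. The sequence $b_k$ decreases to $1-\omega^2$, where the recursion has derivative $\omega^2$. Also,
$$
\bar A(b)d_0=(b+\omega^2)n_0+\omega n_1 .
$$
At $\omega=0$, the pair $(d_0^\top A_kd_0,\ d_1^\top A_kd_0)$ equals $(\frac{14}3,\frac72)$ for $k=0$, $(\frac{49}{24},\frac{21}8)$ for $k=1$, and $(b_k,2b_k)$ for $k\ge2$, while $\|A_k\|\le7$. So part 1 holds with slack for small $\omega$. For $k\ge1$, the kernel of $A_k$ is spanned by $d_{-1}$, and its other eigenvalues are uniformly positive.

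We now pass to finite $T$. At $1/T=0$, the derivative of $\mathcal G$ at its fixed point has spectral radius $\omega^2$, because $\mathcal G^2$ maps into the line. Choose a norm in which this derivative has norm less than $\omega$. For all large $T$, the map $\mathcal G$ is then an $\omega$-contraction of a fixed small ball around that point. The orbit enters this ball after a bounded number of steps. Hence $\|A_k-A_\infty\|\le C\omega^k$, and $A_k$ is within $o(1)$ of its value at $1/T=0$, uniformly in $k$.

The BFGS determinant formula gives $\det A_{k+1}=\det A_k/(T^2d_0^\top A_kd_0)\le2T^{-2}\det A_k$. This bounds the smallest eigenvalue. Everything is now proved except the sign of $\phi$.

Put $x:=Uv=d_0+o(1)$. Since $m\ge2$,
$$
\min_\lambda\|x-\lambda d_0\|^2_{A_{m-1}}+\frac{(q_0^\top x)^2}{T^2}=v^\top A_mv=O(T^{-4}).
$$
Let $v^-=d_{-1}+o(1)$ be an eigenvector for the smallest eigenvalue of $A_{m-1}$. It follows that $x=\lambda d_0+\lambda'v^-+O(T^{-2})$ with $\lambda=1+o(1)$, and that $q_0^\top x=O(1/T)$. Since $q_0^\top d_0=1$ and $q_0^\top v^-=(1+o(1))T$, we obtain $\lambda'=-(1+o(1))/T$. Therefore $\sin\phi=\operatorname{Im}x_{\rm tr}=(\sqrt3/2+o(1))/T>0$. ∎

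**Proof of Lemma 6.** The ratio $h_{t+1}/h_t$ is $\rho^2$ for $t<t_1$. It is $\rho(1-\chi_t)$ while $\alpha_t$ decreases, and $1-\chi_t$ once $\alpha_t=\alpha_*$. Since $\chi_t\le\rho$ is nonincreasing for $t\ge t_1$, the first claim follows.

We have $\chi_t\beta_t=T\Gamma_th_t$ when $\chi_t=\alpha_t\Gamma_t/T$, and $\chi_t\beta_t\ge\rho T^2h_t$ otherwise. This gives the first part of (7). Summing it over $t\ge t_1$ gives the second, because $\beta_{t_1}=T^2h_{t_1}$ and $h_{t_1}\le T^{-2}h_{t_0}$.

Expanding $-\sum_{k>t}h_k\zeta^k$ in the basis $\zeta^{t-2},\zeta^{t-1}$ gives
$$
e_t=(h_{t+1}-h_{t+3})-(h_{t+4}-h_{t+6})+\cdots,\qquad e_t'=h_t-e_{t-1}.
$$
The sequence $h_t$ is convex, so the terms of this alternating series decrease. Hence $0\le e_t\le h_{t+1}-h_{t+3}$ and $h_{t+2}\le e_t'\le h_t$. Finally, either $h_{t+1}\le\rho h_t$ or $h_{t+3}\ge(1-\rho)^2h_{t+1}$. In both cases $e_t\le2\rho h_t$. ∎

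**Proof of Lemma 7.** Define values by $f_\infty:=0$ and $f_{t+1}-f_t=\frac12(g_t+g_{t+1})^\top s_t$. Put $\hat f_t:=f_t-\|x^t\|^2/8$, $\hat g_t:=g_t-x^t/4$, and $\hat L:=32T^2$. Summation gives
$$
\hat f_i-\hat f_j-\hat g_j^\top(x^i-x^j)=\tfrac18\|x^i-x^j\|^2+W_{ij},\qquad W_{ij}:=T\sum h_lh_k\,\bar q_l^\top d_k\ge0 .
$$
The sum is over $j\le l<k<i$ if $i>j$, and over $i\le k<l<j$ otherwise. Since $\|x^i-x^j\|\ge\Lambda_{ij}$ and $\|\hat g_i-\hat g_j\|\le2T\Lambda_{ij}$,
$$
\hat f_i-\hat f_j-\hat g_j^\top(x^i-x^j)\ge\|\hat g_i-\hat g_j\|^2/\hat L+W_{ij}.\tag{12}
$$
Let $\hat f$ be the conjugate of the finite, $(1/\hat L)$-strongly convex function
$$
\hat f^*(y):=\sup_{i\le\infty}\Bigl\{y^\top x^i-\hat f_i+\frac{\|y-\hat g_i\|^2}{2\hat L}\Bigr\}.
$$
Then $\hat f$ is convex with an $\hat L$-Lipschitz gradient. By (12), the supremum at $y=\hat g_j$ is attained by $i=j$. Hence $\hat f(x^j)=\hat f_j$ and $\nabla\hat f(x^j)=\hat g_j$. Set $f:=\hat f+\|\cdot\|^2/8$. Only (9) remains to be proved.

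For $i>t$, (8) gives $\bar q_l^\top(x^i-x^l)\ge\Lambda_{li}-Ch_t$ whenever $t\le l<i$. Thus
$$
W_{it}\ge T\bigl(\tfrac12\Lambda_{ti}^2-Ch_t\Lambda_{ti}\bigr)\ge\tfrac14T\Lambda_{ti}^2-CTh_t^2 .
$$
Use $\hat f(z)\ge y^\top z-\hat f^*(y)$ with $z=x^t+p$ and $y=\hat g_t+(\lambda,0)$, where $\lambda\ge0$. By (12),
$$
D_f(z,x^t)\ge\inf_i\bigl\{\lambda(z-x^i)_{\rm ax}+W_{it}\bigr\}-\frac{\lambda^2}{\hat L}\ge\lambda p_{\rm ax}-\frac{2\lambda^2}{T}-CTh_t^2 .
$$
Take $\lambda=Tp_{\rm ax}/4$. ∎

**Proof of Lemma 8.** By (5) and Lemma 5, up to $o(1)$, the product $u^\top d_k$ is $0$ for $k\equiv-1$, is $\omega$ for $k\equiv-2$, and is at least $1$ otherwise. We also have $u_k(\eta)=u_k+o(1)$ and $v_t=d_{t-1}+o(1)$. This proves the last claim for $k\not\equiv t$. For $k\equiv t$ it holds by the definition of $\tilde v$ and $w$.

The vector $u_k(\eta)-u_t$ has no axial part. By (8), its product with $x^{t+1}$ equals its product with $e_td_{t-2}+e_t'd_{t-1}$. There are three cases.

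- If $k\equiv t+1$, the product is at least $\omega e_t'-o(h_t)>0$.
- If $k\not\equiv t,t+1$, it is at least $e_t'-\omega e_t-o(h_t)>0$.
- If $k\equiv t$, it is nonnegative, because $\tilde v_t^\top x^{t+1}\ge0$ and
$$
w_t^\top x^{t+1}=e_t\sin(\phi+\pi/3)+e_t'\sin\phi\ge0.\tag{13}
$$

Hence $\tau_t=u_t^\top x^{t+1}$. It follows that $\tau_{t+1}-\tau_t\ge u_{t+1}^\top s_{t+1}\ge h_{t+1}/2\ge ch_t$. The upper bound holds because $\tau$ is Lipschitz. ∎

**Proof of Lemma 9.** Let $j\ne t$ be indices in $[t_0,\infty]$, and put $\Lambda:=\Lambda_{jt}$. Then $h_j\le\Lambda$, $\|x^{t+1}-x^{j+1}\|\le2\Lambda$, and $|\tau_t-\tau_j|\ge c\Lambda$. By convexity,
$$
f(x^{t+1})-f(x^{j+1})-g_j^\top(x^{t+1}-x^{j+1})\le(g_{t+1}-g_j)^\top(x^{t+1}-x^{j+1})\le CT\Lambda^2 .
$$
Strong convexity of $\varphi$ now gives
$$
\Phi_j(x^{t+1})-\Phi_t(x^{t+1})\le-cT\Lambda^2\log^3T+CT\Lambda^2<0 .
$$

Next we show by backward induction that $\|r_j\|+h_j\le20T^2h_j$ for $j<t_0$. Subgradients of $\Phi$ at $x^{j+1}$ have norm at most $15\beta_{t_0}+CTh_j$, and $\beta_{t_0}\le\rho^2T^2h_j$. The terms added in (10) at indices above $j$ contribute at most $40\rho^2T^2h_j$. Therefore
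$$
\|r_j+H_js_j\|\le(55\rho^2+o(1))T^2h_j .
$$
Since $\|H_js_j\|\le15T^2h_j$, the induction closes.

For $j+2\le t\le\infty$, (7) gives $\|x^t-x^{j+1}-s_{j+1}\|\le3\rho^2h_{j+1}$. Lemma 5(1) gives $s_{j+1}^\top H_js_j\ge T^2h_jh_{j+1}/2$. For small $\rho$, the second argument of the maximum in (10) is thus at most $-T^2h_jh_{j+1}/4$ at $x^t$. It stays negative within distance $h_{j+1}/100$ of $x^t$. This proves part 1.

It also shows that $\Psi=\Psi_t$ near $x^{t+1}$ when $t<t_0$. By (10), $\partial\Psi(x^{t+1})$ then contains the ball of radius $h_t$ around $-g_t-H_ts_t$.

For $t\ge t_0$, part 1 and Lemma 8 show that $\partial\Psi(x^{t+1})$ contains the ball of radius $2Th_t/\Gamma_t$ around $-g_t-\beta_tu_t$. Moreover, $\beta_tu_t=\bar H_ts_t/\alpha_t$, which by (6) is within $\sqrt2Th_t/\Gamma_t$ of $H_ts_t/\alpha_t$. This gives the stated balls.

Finally, $D_f(x^{t+1},x^t)=h_t^2/2\le\|s_t\|_{H_t}^2/(2\alpha_t)$, so (2) implies (3). ∎

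### A.3 Rejection of the Larger Scales

**Proof of Lemma 10.** Put $z:=x^t+p$, $\ell:=a\beta_t/T^2$, and $R:=\ell\sqrt{T/a}$. The definitions and (7) give
$$
h_t\le\theta\ell\le R,\qquad TR^2=\beta_t\ell,\qquad TR=\beta_t\sqrt{a/T}=o(\beta_t),\qquad R=o(h_{t_0}).\tag{14}
$$
Let $\Gamma:=(m\log T)^3$ if $m<\infty$, and $\Gamma:=\log^3(T/a)$ otherwise. Then $\log^3T\le\Gamma\le\Gamma_t$ and $\log(T/a)\le2\Gamma^{1/3}$. Write $\Delta(\cdot)$ for $\Delta(\cdot;x^t)$.

*Step 1: two consequences of optimality.* By Lemma 9,
$$
\Delta(s_t)=\varphi(\tau_t)-\varphi(\tau_{t-1})-h_t^2/2\ge-C\beta_th_t,
$$
and $-H_ts_t/\alpha_t\in\partial\Delta(s_t)$. Hence
$$
Q^*\ge-C\beta_th_t-\frac{s_t^\top H_tp}{\alpha_t}+\frac{\|p\|_{H_t}^2}{2a}\ge-C\beta_t\ell .
$$
This is the first claim of the lemma. Comparing $p$ with $0$ also gives $\|p\|_{H_t}^2\le2a|Q^*|\le CT^2\ell^2$.

The points $p$ and $s_t$ minimize $a\Delta+\frac12\|\cdot\|^2_{H_t}$ and $\alpha_t\Delta+\frac12\|\cdot\|^2_{H_t}$, respectively. Since $a>\alpha_t$, adding the two comparison inequalities gives $\Delta(p)\le\Delta(s_t)$. On the other hand, $\Psi\ge\Phi_t$ with equality at $x^{t+1}$, so $\Delta(p)-\Delta(s_t)\ge-\beta_t(\tau(z)-\tau_t)$. Therefore
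$$
\tau(z)\ge\tau_t.\tag{15}
$$

By (2), it suffices to prove $D_f(z,x^t)>3|Q^*|$. Suppose instead that $D_f(z,x^t)\le3|Q^*|\le CTR^2$.

*Step 2: the trial is short.* Write $p=\lambda v_t+p_\perp$ with $p_\perp\perp v_t$. Lemma 5 and (6) give $\|p_\perp\|\le C\ell+o(1)\|p\|$. Inequality (9) gives $p_{\rm ax}\le CR$, so $\lambda\le CR+C\|p_\perp\|$.

For a lower bound, (15) gives $u_{t+3}^\top z\ge u_t^\top x^{t+1}$, and then (8) gives $u_{t+3}^\top p\ge-Ch_t$. Since $u_{t+3}^\top v_t\ge\omega/2$, we get $\lambda\ge-Ch_t-C\|p_\perp\|$. Altogether,
$$
\|p\|\le CR .
$$
By (14) and Lemma 9, $\Psi=\Phi$ near $z$.

The subdifferential of a maximum over a compact, continuously indexed family of finite convex functions is the convex hull of the active subdifferentials (Hiriart-Urruty and Lemaréchal, 2001, Section D.4.4). Optimality of $p$ therefore gives
$$
\frac{H_tp}{a}=\bar\beta\,\bar u+\sum_j\pi_jG_j,\qquad G_j=g_j-g_t-\nu(z-x^{j+1})+O(Th_j/\Gamma_j).\tag{16}
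$$
Here $\pi$ is a probability vector on the indices with $\Phi_j(z)=\Phi(z)$, and $\bar\beta:=\sum_j\pi_j\beta_j$. The vector $\bar u$ is a convex combination of vectors $u_k(\eta)$ that attain the minimum in $\tau(z)$.

*Step 3: earlier pieces contribute little.* Let $j<t$ be active, so that $\Phi_j(z)\ge\Phi_{j+1}(z)$. The tangents $\varphi_j$ and $\varphi_{j+1}$ cross at $(\tau_j+\tau_{j+1})/2$. Thus (15) gives
$$
\varphi_j(\tau(z))-\varphi_{j+1}(\tau(z))\le-c\chi_j\beta_j\Lambda_{jt}.
$$
The terms of $\Phi_j(z)-\Phi_{j+1}(z)$ that involve $f$ and its gradients sum to $y_j^\top(z-x^{j+1})+h_{j+1}^2/2$. Together with the norm terms, they are at most $CTh_j(R+\Lambda_{jt})$. Using (7) to absorb the last summand, we obtain
$$
\chi_j\beta_j\Lambda_{jt}\le CTh_jR.\tag{17}
$$
Since $\Lambda_{jt}\ge h_j$ and $\beta_j\ge\beta_t$, it follows that $\chi_j\le C\sqrt{a/T}=o(1)$. Hence $j\ge t_1$ and $\chi_j=\alpha_j\Gamma_j/T$, and (17) becomes $\Lambda_{jt}\le CR/\Gamma_j$.

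If $m<\infty$, then $\Gamma_j=\Gamma$. If $m=\infty$, the bound on $\chi_j$ gives $\alpha_j\le\sqrt{aT}$, so $\Gamma_j\ge\Gamma/8$. With (6), we conclude that
$$
\|G_j\|\le CTR/\Gamma\quad\text{for every active }j\le t .
$$

*Step 4: the component along $v_t$.* By (5), $q_k^\top v_t\ge-o(T)$ for all $k$, and $q_k^\top v_t\ge T/2$ if $k\equiv t$. Because $h_k$ decreases, the indices $k\equiv t$ carry at least one sixth of $\Lambda_{tj}$ for any $j>t$. For such $j$,
$$
v_t^\top G_j\ge cT\Lambda_{tj}-CTR/\Gamma,\qquad\|G_j\|\le CT\Lambda_{tj}+CTR/\Gamma .
$$
Since $\bar H_tv_t=0$, (6) gives $|v_t^\top H_tp|/a\le CTR/\Gamma$. Multiplying (16) by $v_t$ yields
$$
\bar\beta\,\bar u^\top v_t+cT\sum_{j>t}\pi_j\Lambda_{tj}\le CTR/\Gamma.\tag{18}
$$
Both terms on the left are nonnegative, by Lemma 8. In particular, $\|\sum_j\pi_jG_j\|\le CTR/\Gamma=o(\beta_t)$.

We claim that $\bar\beta\ge(1-o(1))\beta_t$. If $m<\infty$, then $\beta_t-\beta_j\le T\Gamma\Lambda_{tj}$ for $j>t$, so (18) gives $\beta_t-\bar\beta\le CTR=o(\beta_t)$. If $m=\infty$, the claim follows from $\sum_{k\ge t_1}\chi_k=o(1)$.

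Now (18) and (14) give $\bar u^\top v_t\le C\sqrt{a/T}/\Gamma$. By Lemma 8, this has two consequences. First, $\bar u=u_t+o(1)$. Second, the minimum in $\tau(z)$ is attained by some $u_t(\eta)$ with
$$
\eta\le C\sqrt{a/T}\,/\,\Gamma.\tag{19}
$$

*Step 5: the contradiction.* From (16) and (6), $\bar H_tp/a=\bar\beta(u_t+o(1))$. Since $u_t=\bar H_td_t/T^2$,
$$
p\in\frac{a\bar\beta}{T^2}\bigl(d_t+o(1)\bigr)+\mathbb Rv_t .
$$
We have $w_t^\top v_t=0$ and $w_t^\top d_t=-\sqrt3/2+o(1)$, so $w_t^\top p\le-(\sqrt3/2-o(1))\ell$. By (13) and (8),
$$
w_t^\top x^t=w_t^\top x^{t+1}-h_tw_t^\top d_t\le\bigl(\sqrt3/2+o(1)\bigr)(1+2\rho)\theta\ell .
$$
As $(1+2\rho)\theta<1$, we get $w_t^\top z\le-c\ell$. Also $|\tilde v_t^\top z|\le CR$.

The number $\eta$ in (19) minimizes $\eta\,\tilde v_t^\top z+w_t^\top z/\log(1/\eta)$ on $[0,T^{-1/4}]$. It is not zero, because this function has slope $-\infty$ there. By (19), it is not the right endpoint. The derivative therefore vanishes at $\eta$, which gives
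$$
\eta\log^2(1/\eta)=\frac{-w_t^\top z}{\tilde v_t^\top z}\ge\frac{c\ell}{R}=c\sqrt{a/T}.
$$
But the left side is increasing for small $\eta$, so (19) implies
$$
\eta\log^2(1/\eta)\le C\sqrt{a/T}\ \frac{(\log(T/a)+\log\Gamma)^2}{\Gamma}=o\bigl(\sqrt{a/T}\bigr).
$$
This is a contradiction. ∎

### A.4 The Lower Bounds

Each $\alpha_t$ is a power of $\theta$. By Lemmas 9 and 10 and induction, TR with exact subproblem solutions rejects every scale above $\alpha_t$, accepts $\alpha_t$, and generates the prescribed iterates.

**Proof of Theorem 2.** Write $\Gamma:=(m\log T)^3$, and let $t_2$ be the first index with $\alpha_t=\alpha_*$. For $t\ge t_2$,
$$
\chi_t=\chi:=\alpha_*\Gamma/T\le\Gamma^2(C_1/T^2)^m/\rho\le(C/\kappa)^m\log^6\kappa .
$$
Thus $\beta_\infty=0$. Since $f(0)=0$ and $\nabla f(0)=0$, we get $F\ge f+\Phi_\infty\ge0=F(0)$, so $F^*=0$.

From $t_2$ on, the sequences $h_t$, $\beta_t$, and $\tau_t$ are geometric with ratio $1-\chi$. Hence $F(x^{t+1})=\varphi(\tau_t)$ has ratio $(1-\chi)^2$, and
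$$
\varphi(\tau_t)\ge c\sum_{k\ge t}\beta_kh_k\ge\frac{c\beta_t^2}{T\Gamma}.
$$
Among $\chi_{t_1},\dots,\chi_{t_2-1}$, at most $1+\log_{1/\rho}\Gamma$ equal $\rho$, and the rest sum to at most $2\rho$. Therefore $\beta_{t_2}\ge c\rho^{2t_1}T^2/\Gamma$. The subgradient bounds in the proof of Lemma 9 and $\|x^0\|\le C$ give $F(x^0)\le CT^2$. Since $F(x^t)\ge F(x^{t+t_2+1})$ and $t_1=m+\lceil\log T\rceil$, (4) follows.

It remains to treat SpaRSA. Let $C'$ denote constants that may depend on the problem, but not on $t$, on $a\in[\alpha_t,1]$, or on the number $S$ of inner iterations. The matrices $H_t/a$ have eigenvalues in a fixed positive range. Lemmas 9 and 10 give $h_t^2\le|Q^*|\le C'h_t^2$, and hence $\|p\|\le C'h_t$ for the exact minimizer $p$. By Section 2.3, both $p^{(S-1)}$ and $p^{(S)}$ are within $C'\eta_0^{S/2}h_t$ of $p$.

If $a\ge\alpha_t/\theta$, then (2) and Lemma 10 give
$$
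F(x^t+p^{(S)})-F(x^t)\ge|Q^*|-C'\eta_0^{S/2}h_t^2 .
$$
This is positive for large $S$, so the trial is rejected.

If $a=\alpha_t$, the last SpaRSA step provides the subgradient $(H_t/a-\psi I)(p^{(S)}-p^{(S-1)})$ of $Q$ at $p^{(S)}$. Its norm is at most $C'\eta_0^{S/2}h_t$. By Lemma 9(2) and monotonicity of $\partial Q$, every subgradient at a point other than $s_t$ has norm at least $h_t/C'$. Hence $p^{(S)}=s_t$ for large $S$. Both thresholds on $S$ are independent of $t$ and $a$. ∎

**Proof of Theorem 3.** The iterates converge to $0$. Since $\sum_{t\ge t_1}\chi_t=o(1)$, we have $\beta_\infty>0$. All ratios $h_{t+1}/h_t$ are at most $\rho$, so $\|g_j\|+2Th_j\le CTh_j=o(\beta_j)$.

Let $x=(\lambda,0)$ with $\lambda>0$. Then $\tau(x)=u_{\rm ax}\lambda\ge\lambda/2$, so $\Phi_j(x)\le\Phi_j(0)-\beta_\infty\lambda/4$ for every $j$. Near $0$ we have $\Psi=\Phi$, by Lemma 9, and $f(x)\le L\lambda^2/2$. Thus $F(x)<F(0)$ for small $\lambda$, and the limit is not a minimizer. ∎
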